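# A cubically convergent algorithm for sampling Newton-stable $\mathcal Z$-eigenpairs of symmetric tensors, with polylogarithmic dependence on the conditioning

Claude

*Autonomous unpublished manuscript*

**Summary**

Zhao, Zheng, Liang and Xu proved that their modified normalized Newton method (MNNM) converges cubically to a $\gamma$-Newton-stable $\mathcal Z$-eigenpair if it is started close enough. We remove the need for such a start. Let $\mathcal A$ be any real symmetric tensor of order $m\ge3$, dimension $n\ge2$ and Frobenius norm at most one, and let $N=((m-1)^n-1)/(m-2)$. We give a randomized continuation procedure after which MNNM converges cubically to each Newton-stable eigenpair with probability exactly $1/N$. No method can guarantee a larger probability. If the procedure is cut off at a suitable stage, each $\gamma$-Newton-stable eigenpair keeps all but an exponentially small fraction of this probability, and the expected number of arithmetic operations is polynomial in $n^m$ and $\log(1/\gamma)$. The expectation is over the algorithm's own choices, and the other eigenpairs may be degenerate or nonisolated. The continuation bounds known to us for a fixed input grow instead as a power of the condition number. As a consequence, all $\gamma$-Newton-stable eigenpairs can be computed, with high probability, at $N$ times a polynomial cost.

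**KEYWORDS**
$\mathcal Z$-eigenpairs, symmetric tensors, cubic convergence, analytic continuation, condition number, randomized algorithm

## 1 | INTRODUCTION

The $\mathcal Z$-eigenpairs of a symmetric tensor, introduced by Qi [1] and Lim [2], describe the critical points of a homogeneous polynomial on the unit sphere. They occur in rank-one approximation, latent variable models and quantum entanglement. A generic tensor of order $m\ge 3$ and dimension $n$ has
$$N=\frac{(m-1)^n-1}{m-2}$$
classes of complex eigenpairs [3], and for a real symmetric tensor all of them can be real [4].

The shifted power method of Kolda and Mayo [5] is attracted only by local extrema. Jaffe, Weiss and Nadler [6] gave a Newton correction method that converges locally and quadratically to every $\gamma$-Newton-stable eigenpair, including saddle points. Under the same hypothesis, Zhao et al. [7, Theorem 2] proved local cubic convergence of MNNM. Nguyen [8] developed further locally cubic iterations. Li, Bai and Xu [9] globalized Newton's method by line searches, which do not control which eigenpair is reached.

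To find all eigenpairs, the authors of [6, 7] use many random starts. A local theorem gives no uniform bound on their number, because Newton-stable eigenvectors can be arbitrarily close together. For instance, the form $x_2^3-3\varepsilon^2x_1^2x_2$ has two of them at an angle less than $2\varepsilon$. A cap of radius proportional to $\gamma$ has measure of order $\gamma^{n-1}$ only.

Global methods have a different limitation. Semidefinite relaxations [10] and the homotopy method of Chen, Han and Zhou [11] come without a polynomial bound on the work per eigenpair. Elimination [12] has worst-case bounds, but these are superlinear in the number of solutions. For polynomial systems, Beltrán and Pardo [13] gave a homotopy that returns each zero with equal probability, in polynomial time on average over random inputs. Breiding [14] proved an average bound of this kind for complex tensor eigenpairs. For a fixed system, the bound of Bürgisser and Cucker [15] is quadratic in the largest condition number of all its zeros, and their smoothed bound grows as the inverse of the size of the perturbation. Beltrán and Shub [16] showed that paths of logarithmic condition length exist, but their construction uses the zero that is sought.

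Our main result, Theorem 3, strengthens the convergence theorem of [7] for every real symmetric tensor with $m\ge3$, $n\ge2$ and $\|\mathcal A\|_F\le1$.

- No initial guess is needed. Each Newton-stable class is the cubic limit with probability exactly $1/N$, which is optimal in the worst case.
- Cut off at the stage needed for $\gamma$-Newton-stable eigenpairs, a run takes an expected
$$O\Big(m^2n^{m+4}\big[(m+n)\log(mn)+\log(1/\gamma)\big]^3\Big)$$
arithmetic operations. Nothing is assumed about the other eigenpairs.

A run need not produce a real eigenpair: if there are $N'$ real Newton-stable classes, it does so with probability $N'/N$. Equal probabilities are a familiar feature of homotopies [13]. The part that is new, to our knowledge, is the logarithmic dependence on $\gamma$ for every input.

The proof rests on two facts. First, the solution curve of our homotopy has only $O(n^2)$ singular points per sheet, and each one obstructs only the sheets that meet there. Second, Taylor expansions whose order is proportional to the logarithm of the condition number permit steps comparable to the distance to the nearest obstruction. For one polynomial in one variable, high-order path lifting governed by critical values goes back to Shub and Smale [17], and the geometry of the branched covering was exploited by Kim, Martens and Sutherland [18]. Series predictors and validated steps for systems are used in [19, 20]. Our count of singular points is related to the degree of the eigendiscriminant [21].

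Section 2 fixes notation and gives an explicit local estimate for MNNM. Section 3 presents the method and proves the main result. Section 4 treats sharpness and applications, and Section 5 concludes. Three routine proofs are in the Appendix.

## 2 | PRELIMINARIES

### 2.1 | Definitions and operations

Throughout, $m\ge3$, $n\ge2$ and $d=m-1$. We write $\|\cdot\|$ for the Euclidean and induced norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Sigma$ for the real unit sphere. For a tensor $\mathcal A$ of order $m$ and dimension $n$, put
$$P(x)=\mathcal Ax^{m-1},\qquad P(x)_i=\sum_{i_2,\dots,i_m}a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}.$$
We always assume that $\|\mathcal A\|_F\le1$ and that $\mathcal A$ is symmetric in its last $d$ indices. Scaling and symmetrization achieve this without changing the eigenvectors. The tensor may be complex unless it is said to be real symmetric.

For a homogeneous polynomial map $G:\mathbb C^n\to\mathbb C^n$ of degree $d$, let $|||G|||$ be the norm of the associated symmetric $d$-linear map. Then
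$$\|G^{(j)}(x)\|\le d^j\,|||G|||\,\|x\|^{d-j},\qquad j=0,1,2. \tag{1}$$
Both $P$ and $x\mapsto x^{[d]}=(x_1^d,\dots,x_n^d)^T$ have norm at most one.

For a unit vector $v\in\mathbb C^n$, let the columns of $U_v$ be an orthonormal basis of $v^\perp$, real if $v$ is real. Define
$$\mu(v)=v^HP(v),\qquad g(v)=P(v)-\mu(v)v,$$
$$H_p(v)=U_v^H\big(P'(v)-\mu(v)I\big)U_v,\qquad \gamma(v)=\min\{1,\sigma_{\min}(H_p(v))\}.$$
The map $g$ is $2m$-Lipschitz on the unit ball.

**Definition 1.** A unit vector $v$ is an *eigenvector*, with eigenvalue $\mu(v)$, if $g(v)=0$. It is a *$\mathcal Z$-eigenvector* if $\mathcal A$ and $v$ are real. Proportional eigenvectors form one *class*. For $0<\gamma\le1$, an eigenvector is *$\gamma$-Newton-stable* if $\gamma(v)\ge\gamma$. It is *Newton-stable* if $\gamma(v)>0$.

For real symmetric tensors this is the notion of stability in [6, 7]. As in those papers, cost means the number of exact arithmetic operations. Comparisons and square roots are included. We allow the $(d-1)$th roots of unity as constants, and uniform sampling from a ball, an arc or a finite set. All constants in $O(\cdot)$ are absolute.

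We use the following standard form of the contraction principle.

**Lemma 1.** *Let $f$ be a polynomial map from $\mathbb C^l$ to itself. Suppose that $\|f''\|\le L$ on the closed ball $B$ of radius $R$ about $z$, and that*
$$\|f'(z)^{-1}\|\le\beta,\qquad 2\beta\|f(z)\|\le R\le\frac1{2\beta L}.$$
*Then $f$ has exactly one zero $z_*$ in $B$, with $\|z_*-z\|\le2\beta\|f(z)\|$, and $\|f'(y)^{-1}\|\le2\beta$ on $B$. The chord iteration $y\mapsto y-f'(z)^{-1}f(y)$, started at $z$, has error at most $2^{-k}R$ after $k$ steps. If $f$ and $z$ depend continuously or holomorphically on a parameter, with the same constants, then so does $z_*$.*

*Proof.* On $B$ we have $\|I-f'(z)^{-1}f'(y)\|\le\beta LR\le1/2$. The chord map is therefore a $1/2$-contraction. It moves $z$ by at most $\beta\|f(z)\|\le R/2$, so it maps $B$ into itself. The last assertion follows from uniform convergence of the iterates. ∎

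### 2.2 | Modified normalized Newton method

Let $\mathcal A$ be real symmetric. We use MNNM [7, Algorithm 2] with its parameter $c$ equal to one. Put
$$M(x)=P'(x)-\mu(x)I-m\,xP(x)^T+(2\mu(x)+1)xx^T.$$
Writing $\nu(w)=w/\|w\|$, one iteration is
$$y^{(k)}=\nu\big(x^{(k)}-M(x^{(k)})^{-1}g(x^{(k)})\big),\qquad x^{(k+1)}=\nu\big(y^{(k)}-M(x^{(k)})^{-1}g(y^{(k)})\big). \tag{2}$$
Part (ii) of the next lemma is the theorem of [7] with an explicit radius. The proof is in the Appendix.

**Lemma 2.** *Let $\mathcal A$ be real symmetric.*

*(i) $|\gamma(x)-\gamma(y)|\le3m^2\|x-y\|$ for $x,y\in\Sigma$.*

*(ii) Let $x_*$ be a $\gamma$-Newton-stable $\mathcal Z$-eigenvector, and let $x^{(0)}\in\Sigma$ satisfy $\|x^{(0)}-x_*\|\le\gamma/(36m^2)$. Then (2) is well defined and, for all $k\ge0$,*
$$\|x^{(k+1)}-x_*\|\le\Big(\frac{18m^2}{\gamma}\Big)^2\|x^{(k)}-x_*\|^3,\qquad \|x^{(k)}-x_*\|\le2^{-3^k}. \tag{3}$$

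## 3 | A RANDOMIZED CONTINUATION MNNM FOR $\mathcal Z$-EIGENPAIRS

In this section, we first bound the singularities of a random homotopy. We then show how to follow it in few steps, and finally combine it with MNNM.

### 3.1 | The homotopy and its singular points

Put $\sigma=(10mn)^{-m}$. We draw the following data independently:

- a matrix $E\in\mathbb C^{n\times n}$ whose columns are independent and uniform in the ball of radius $\sigma/n$, so that $\|E\|\le\sigma$;
- a number $\omega=e^{i\upsilon}$, with $\upsilon$ uniform in $[0,\sigma]$;
- a start $\xi$, uniform in the set $\Xi=\{\xi\ne0:\xi^{[d]}=\xi\}$, which has $d^n-1$ elements.

For $t\in\mathbb C$, define
$$G_t(x)=(1-t)P(x)+t(I+E)x^{[d]},\qquad F(x,t)=G_t(x)-x,\qquad J(x,t)=G_t'(x)-I.$$
A *root at $t$* is a nonzero solution of $F(x,t)=0$. It is *simple* if $J(x,t)$ is nonsingular. We have $|||G_t-P|||\le3|t|$, and $|||G_t|||\le8$ for $|t|\le2$. A root at such a $t$ satisfies $8\|x\|^{d-1}\ge1$. By (1) and Euler's identity, it therefore satisfies
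$$\|x\|\ge\tfrac18,\qquad \|J(x,t)\|\le8m\|x\|^{d-1},\qquad J(x,t)x=(d-1)x. \tag{4}$$

The next lemma, also proved in the Appendix, describes the start system.

**Lemma 3.** *For all $E$ and $\omega$ as above, $G_\omega$ vanishes only at the origin. There are exactly $d^n-1$ roots at $\omega$, and all are simple. They can be labelled $x_\xi(1)$, $\xi\in\Xi$, so that the chord iteration for $F(\cdot,\omega)$ from $\xi$ stays in the ball $\|x\|\le2\sqrt n$ and is within $2^{-k}$ of $x_\xi(1)$ after $k$ steps.*

For a simple root $x$ at $t$, let $\rho(x,t)\in(0,\infty]$ be the radius of the largest open disc about $t$ on which $x$ extends to a holomorphic family of simple roots. There can be exponentially many singular values of $t$. The following theorem shows that an average root is affected by few of them.

**Theorem 1.** *For almost every $E$ there are a finite set $Z\subset\mathbb C$, points $t_1,\dots,t_r\in Z$, not necessarily distinct, and positive integers $e_1,\dots,e_r$ with*
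$$e_1+\dots+e_r\le3n^2d^n, \tag{5}$$
*such that the following holds for every $t\notin Z$. The map $G_t$ vanishes only at the origin. There are exactly $d^n-1$ roots at $t$, and all are simple. Each finite $\rho(x,t)$ equals some $|t-t_i|$, and*
$$\sum_{x\text{ root at }t}\frac1{\rho(x,t)}\le\sum_{i=1}^r\frac{e_i}{|t-t_i|}. \tag{6}$$

*Proof.* Consider
$$Y=\{([x_0:x],t)\in\mathbb P^n\times\mathbb C:\ x\ne0,\ G_t(x)=x_0^{d-1}x\}.$$
Since $J(0,t)=-I$, no solutions with $x\ne0$ accumulate at the trivial solutions $([1:0],t)$. Thus $Y$ is a closed algebraic set, and the projection $t:Y\to\mathbb C$ is proper.

Let $Y^\circ$ be the part of $Y$ where $t\ne0$. There the derivative of the defining equations with respect to $E$ is surjective, because $tx^{[d]}\ne0$. By the parametric form of Sard's theorem, for almost every $E$ the equations have rank $n$ at every point of $Y^\circ$. Fix such an $E$. Then $Y^\circ$ is a smooth algebraic curve with finitely many components, and these are pairwise disjoint.

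Let $Y'$ be the union of the components on which $t$ is not constant. Then $t:Y'\to\mathbb C\setminus\{0\}$ is a finite branched covering. By Lemma 3 with $\omega=1$, its degree is $d^n-1$, and $x_0$ does not vanish identically on any of its components. Let $e_Q$ be the ramification index at $Q\in Y'$. Call $Q$ *bad* if $e_Q>1$ or $x_0(Q)=0$. There are finitely many bad points, and the other points of $Y'$ are exactly the simple roots at nonzero values of $t$.

We take as the pairs $(t_i,e_i)$ the pairs $(t(Q),e_Q)$ for the bad points, together with the additional pair $(0,d^n-1)$. Let $Z$ consist of the $t_i$ and the values of $t$ on the discarded components. The assertions about $G_t$ and about the number and simplicity of the roots follow.

To prove (5), choose an affine chart $z\in\mathbb C^n$ of $\mathbb P^n$ containing all bad points. In this chart the curve is given by $n$ equations $\tilde F(z,t)=0$ of degrees at most $(d,1)$ in $(z,t)$. The multihomogeneous Bézout theorem [22] states that these equations, together with one more of degrees at most $(a,a')$, have at most $a\,nd^{n-1}+a'd^n$ isolated solutions, counted with multiplicity.

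In a local parameter on $Y'$, the tangent vector $(z',t')$ spans the kernel of the $n\times(n+1)$ Jacobian of $\tilde F$. So does the vector of its signed maximal minors. Both vectors are nowhere zero, so $\det\partial_z\tilde F$ vanishes at $Q$ to the same order $e_Q-1$ as $t'$. This determinant has degrees at most $(n(d-1),n)$. Hence
$$\sum_Q(e_Q-1)\le n^2(d-1)d^{n-1}+nd^n.$$
Similarly, at most $nd^{n-1}$ points of $Y'$ have $x_0=0$. For a ramified point we have $e_Q\le2(e_Q-1)$. Therefore
$$\sum_i e_i\le 2n^2(d-1)d^{n-1}+2nd^n+nd^{n-1}+d^n\le(2n^2+2n+1)d^n.$$
This is at most $3n^2d^n$ for $n\ge3$.

For $n=2$ we sharpen the ramification count. The map $([x_0:x],t)\mapsto([x],t)$ sends $Y'$ to the curve $\phi_0(x)+t\phi_1(x)=0$ in $\mathbb P^1\times\mathbb C$, where $\phi_0+t\phi_1=x_1G_t(x)_2-x_2G_t(x)_1$ is a binary form of degree $d+1$. At $t=1$ this form has $d+1$ simple zeros, by Lemma 3. Its discriminant is thus a nonzero polynomial of degree at most $2d$ in $t$. Hence there are at most $2d$ pairs $([x],t)$ with $[x]$ a multiple zero, where the form is not identically zero. It is identically zero for some $t\ne0$ only on a null set of $E$, which we exclude: the matrices $E$ for which this happens lie on a complex line. Each ramified point with $x_0\ne0$ lies over one of these pairs, and at most $d-1$ points lie over each pair. So there are at most $2d(d-1)+2d=2d^2$ bad points, and
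$$\sum_ie_i\le\sum_Q(e_Q-1)+2d^2+d^2\le9d^2\le3n^2d^n.$$
This proves (5).

Now let $x$ be a root at $t\notin Z$, and put $\rho=\rho(x,t)$. Suppose that $\rho<\infty$ and $\rho\ne|t|$, and regard the extension of $x$ as a section of the covering over $D\setminus\{0\}$, where $D=\{t':|t'-t|<\rho\}$. Let $t'\in\partial D$. Over a small disc $B$ about $t'$, the covering is a disjoint union of coordinate discs. The section maps the connected set $B\cap D$ into one of them, so it has a limit $Q$ at $t'$. If $Q$ is not bad, the section extends across $t'$ through simple roots. If this happened at every boundary point, the extensions would give a larger disc. Hence some limit $Q$ is bad, and $\rho=|t-t(Q)|$. Assign such a $Q$ to $x$.

The roots assigned to the same $Q$ have sections over the same disc. By local uniqueness of simple roots, these sections take distinct values at every point of that disc. Near $t(Q)$ they all lie in the coordinate disc about $Q$, which has $e_Q$ sheets. So at most $e_Q$ roots are assigned to $Q$. The roots with $\rho=|t|$ are accounted for by the additional pair $(0,d^n-1)$. This proves (6). ∎

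We also need to bound the size and conditioning of the roots. Put
$$\Psi(t)=|t|^{2n}\sum_{x\text{ simple root at }t}\|x\|\,\|J(x,t)^{-1}\|^2 .$$
The next lemma uses the area formula in the way customary in the average analysis of homotopies [13, 15].

**Lemma 4.** *If $q\ge(10mn)^{m+n}$ and $0<|t|\le2$, then $\mathbb E\,\Psi(t)\le q^{3n}$.*

*Proof.* Let $\Omega_j=\{x:\|x\|\ge1/8,\ |x_j|=\max_i|x_i|\}$. These sets contain all roots and overlap in null sets. Fix all columns of $E$ except the $j$th column $E_j$. For $x_j\ne0$ we can write
$$F(x,t)=t\,x_j^d\,\big(E_j-\Phi(x)\big),$$
where $\Phi$ is holomorphic and independent of $E_j$. At a root, $J=-tx_j^d\Phi'(x)$. On $\Omega_j$ we have $|x_j|\ge\|x\|/\sqrt n$. Also $\|J^{-1}\|\,|\det J|\le\|J\|^{n-1}$. Hence, by (4), every simple root in $\Omega_j$ satisfies
$$|t|^{2n}\|x\|\,\|J^{-1}\|^2\,|\det\Phi'(x)|^2\le(8m)^{2n}n^{dn}\|x\|^{3-2d-2n}.$$

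The real Jacobian of $\Phi$ is $|\det\Phi'|^2$. The density of $E_j$ on its support is $(n/\sigma)^{2n}/V$, where $V$ is the volume of the unit ball of $\mathbb C^n$. Apply the area formula to $E_j=\Phi(x)$, average over the other columns, and sum over $j$. This gives
$$\mathbb E\,\Psi(t)\le\Big(\frac{8mn}\sigma\Big)^{2n}n^{dn}\,2n\int_{1/8}^\infty s^{2-2d}\,ds\le\Big(\frac{8mn}\sigma\Big)^{2n}(8n)^{mn}\le q^{3n}.\qquad∎$$

### 3.2 | Following the homotopy by Taylor series

Call $(E,\omega)$ *regular* if Theorem 1 holds for $E$ and the segment $\{\tau\omega:0<\tau\le1\}$ misses $Z$. This happens with probability one. For regular data, the roots at $\tau\omega$ form disjoint continuous paths $x_\xi(\tau)$, $0<\tau\le1$, indexed by $\xi\in\Xi$.

Let $b_0=\lceil(m+n)\log_2(10mn)\rceil$. For an integer $b\ge b_0$, put
$$q=2^b,\qquad K=q^{25n},\qquad R=K^{-m-2},\qquad p=100\,mnb,\qquad S=600\,n^2d^nb. \tag{7}$$
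Thus $q\ge(10mn)^{m+n}$, $2^p=K^{4m}$ and $S+1\le K$.

**Algorithm 1.** Taylor continuation with data $(E,\omega,\xi)$ at level $b$

1. Set $\tau=1$. Obtain $z$ by $p$ chord steps for $F(\cdot,\omega)$ from $\xi$.
2. Report failure if $J(z,\tau\omega)$ is singular or if step 5 has already been executed $S$ times.
3. Compute the vector polynomial $X(s)=\sum_{j<p}X_js^j$ and the matrix polynomial $W(s)=\sum_{j<p}W_js^j$ determined by $X_0=z$ and
$$F\big(X(s),(\tau-s)\omega\big)\equiv F(z,\tau\omega),\qquad W(s)J\big(X(s),(\tau-s)\omega\big)\equiv I\pmod{s^p}.$$
4. Let $h$ be the largest power of two in $[q^{-8},1]$ such that $\|X_j\|h^j\le K$ and $\|W_j\|_Fh^j\le K$ for all $0\le j<p$. Report failure if there is none.
5. Set $\bar s=\min\{h/4,\ \tau-q^{-5}\}$, $z\leftarrow X(\bar s)$ and $\tau\leftarrow\tau-\bar s$.
6. If $\tau=q^{-5}$, return $z$. Otherwise go to step 2.

We call one execution of steps 2–6 a *pass*. Successive contractions evaluate $F$ and $J$ by a straight-line program of length $O(n^m)$. To find $X_j$, compute the $j$th coefficient of each intermediate quantity with $X_j=0$, solve a linear system with matrix $J(z,\tau\omega)$, and update those coefficients. Each coefficient costs $O(j)$ operations. The $W_j$ cost $O(n^3p^2)$ in total. So a pass takes $O(n^mp^2)$ operations and stores $O(n^mp)$ numbers. Step 1 costs no more than a pass.

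**Theorem 2.** *Let $b\ge b_0$.*

*(i) If $(E,\omega)$ is regular and Algorithm 1 returns $z$, then $\|z-x_\xi(q^{-5})\|\le R$.*

*(ii) There is a set $\mathcal G_b$ of regular data $(E,\omega)$, of probability at least $1-2^{1-b}$, on which Algorithm 1 succeeds for every $\xi\in\Xi$ and the $d^n-1$ runs together make at most $S$ passes.*

*(iii) For random $(E,\omega,\xi)$, the expected number of passes is $O(n^2b)$ and the expected cost is $O(m^2n^{m+4}b^3)$.*

*Proof.* Put $L=K^m$ and $\zeta=K^{-m-4}$. Then
$$8K\zeta\le R\le\frac1{8KL},\qquad (S+1)2^{-p}L\le\zeta. \tag{8}$$
For $\|x\|\le3K$ and $|t|\le2$, inequality (1) and $K\ge(10m)^m$ show that each of $2\|F\|$, $1+2K\|J\|$ and $\|\partial_x^2F\|$ is at most $L$.

(i) We prove by induction that, after $k\le S$ completed passes,
$$\|F(z,\tau\omega)\|\le(k+1)2^{-p}L\le\zeta,\qquad\|z-x_\xi(\tau)\|\le R. \tag{9}$$
For $k=0$ this follows from Lemma 3.

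In the next pass, step 4 gives $\|X(s)\|\le 2K$ and $\|W(s)\|\le2K$ for $|s|\le h/2$. The two polynomials
$$F(X(s),(\tau-s)\omega)-F(z,\tau\omega),\qquad W(s)J(X(s),(\tau-s)\omega)-I$$
are bounded by $L$ on that disc and vanish to order $p$ at zero. By the Schwarz lemma they are bounded by $2^{-p}L$ for $|s|\le h/4$. Hence, for $0\le s\le\bar s$, the residual of $X(s)$ is at most $(k+2)2^{-p}L\le\zeta$, and the inverse Jacobian at $X(s)$ has norm at most $4K$.

By (8) and Lemma 1, $F(\cdot,(\tau-s)\omega)$ has a unique zero within distance $R$ of $X(s)$. This zero is continuous in $s$, and it equals $x_\xi(\tau)$ at $s=0$ by (9). By local uniqueness of simple roots it equals $x_\xi(\tau-s)$ throughout. This completes the induction.

(ii) Let $\mathcal G_b$ be the set of regular data for which
$$\int_{|t|\le2}\Psi(t)\,dA(t)\le4\pi q^{3n+1} \tag{10}$$
and
$$|\tau\omega-t_i|\ge q^{-2}\tau\qquad\text{for all }i\text{ and all }\tau\in(0,1]. \tag{11}$$
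By Lemma 4 and Markov's inequality, (10) fails with probability at most $1/q$. Given $E$, (11) holds unless $\upsilon$ is within angular distance $2q^{-2}$ of the argument of a nonzero $t_i$. By (5), this has probability at most $12n^2d^nq^{-2}/\sigma\le1/q$. So $\mathcal G_b$ has the stated probability.

Fix data in $\mathcal G_b$. For $q^{-5}\le\tau\le1$, put
$$r_\xi(\tau)=\min\{\tau,\ \rho(x_\xi(\tau),\tau\omega)\}.$$
By Theorem 1 and (11), $r_\xi(\tau)\ge q^{-7}$. Restricting a holomorphic family to a smaller disc shows that $r_\xi$ is $1$-Lipschitz.

We first bound the branch on a disc. Write $r=r_\xi(\tau)$, and let $x(t)$ be the extension of $x_\xi(\tau)$ to $|t-\tau\omega|<r$. Put $\psi(t)=\|x(t)\|\,\|J(x(t),t)^{-1}\|^2$. The logarithm of the norm of a holomorphic map is subharmonic, so $|t|^{2n}\psi(t)$ is subharmonic. It is also at most $\Psi(t)$.

For $|t-\tau\omega|\le r/2$, the mean value inequality on a disc of radius $r/2$, together with (10), gives
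$$|t|^{2n}\psi(t)\le16q^{3n+1}r^{-2}\le16q^{3n+15}.$$
Here $|t|\ge\tau/2\ge q^{-6}$, so $\psi(t)\le16q^{15n+15}$. By (4), $\|x\|\le d^2\psi$ and $\|J^{-1}\|^2\le8\psi$. Consequently
$$\|x(t)\|\le\frac K{2n},\qquad\|J(x(t),t)^{-1}\|\le\frac K{2n}\qquad\text{for }|t-\tau\omega|\le r/2. \tag{12}$$

Next we bound the step length from below. Let $(z,\tau)$ be the current state, which satisfies (9). For $|s|<r/2$, apply Lemma 1 to $F(\cdot,(\tau-s)\omega)-F(z,\tau\omega)$, with centre $x((\tau-s)\omega)$, radius $R$ and $\beta=K/(2n)$. Its hypotheses follow from (8), (9) and (12). We obtain a holomorphic zero $\tilde x(s)$ with
$$\|\tilde x(s)\|\le K,\qquad\|J(\tilde x(s),(\tau-s)\omega)^{-1}\|_F\le K.$$
By uniqueness, $\tilde x(0)=z$. In particular $J(z,\tau\omega)$ is nonsingular, and $X$ and $W$ are the Taylor polynomials of $\tilde x$ and of this inverse Jacobian. By Cauchy's estimates, every $h\le r/2$ satisfies the inequalities in step 4. So step 4 succeeds, with $h\ge r/4\ge q^{-8}$.

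Finally we count the passes. Every pass but the last decreases $\tau$ by at least $r/16$. On $[\tau-r/16,\tau]$ we have $r_\xi\le17r/16$, so such a pass contributes at least $1/17$ to the integral of $1/r_\xi$. The run from $\xi$ therefore makes at most
$$1+17\int_{q^{-5}}^1\frac{d\tau}{r_\xi(\tau)} \tag{13}$$
passes. By (11), $|\tau\omega-t_i|\ge\max\{q^{-7},|\tau-\operatorname{Re}(\bar\omega t_i)|\}$ on this interval. Hence
$$\int_{q^{-5}}^1\frac{d\tau}{|\tau\omega-t_i|}\le2+14\ln q\le10b.$$
Now use $1/r_\xi\le1/\tau+1/\rho$, and sum (13) over $\xi$ by means of (6) and (5). The sum is at most
$$d^n(1+85\ln q)+510\,n^2d^nb<S.$$
In particular no run is stopped by the limit in step 2. This proves (ii).

(iii) On $\mathcal G_b$ the average number of passes over $\xi$ is at most $S/(d^n-1)$. Outside $\mathcal G_b$ a run completes at most $S$ passes. Since $q\ge d^n$, the expected number of completed passes is at most $S/(d^n-1)+2S/q=O(n^2b)$. Multiplying by $O(n^mp^2)$ gives the cost. ∎

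The conditioning of the path thus affects the order $p$ of the expansions, through its logarithm. It does not limit the length of the steps.

### 3.3 | The complete method and its convergence

For regular data, we say that $\xi$ *leads to* a unit vector $v$ if the line $\mathbb Cx_\xi(\tau)$ tends to $\mathbb Cv$ as $\tau\to0$. The next two lemmas describe the ends of the paths.

**Lemma 5.** *Let the data be regular. Let $v$ be a unit vector with $\gamma(v)\ge\gamma>0$, and let $\alpha>0$ satisfy $\|g(v)\|\le\alpha<\gamma^2/(256m^2)$. For each $\tau\in[0,\alpha/3]$ there is exactly one vector $u=u(\tau)$ with*
$$v^Hu=1,\qquad\|u-v\|\le\frac\gamma{32m^2},\qquad G_{\tau\omega}(u)\in\mathbb Cu. \tag{14}$$
*It is continuous in $\tau$ and satisfies $\|u(\tau)-v\|\le4(\|g(v)\|+3\tau)/\gamma$. If $\mathcal A$ and $v$ are real, then $u(0)$ is real.*

*Exactly $d-1$ starts $\xi$ satisfy $x_\xi(\tau)\in\mathbb Cu(\tau)$ for some $\tau\in(0,\alpha/3]$, and these starts satisfy it for all such $\tau$.*

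*Proof.* Write $G=G_{\tau\omega}$, $U=U_v$ and $u=v+Uw$. The last condition in (14) is
$$f(w):=U^HG(u)-\big(v^HG(u)\big)w=0.$$
Since $|||G-P|||\le3\tau\le\alpha$, we have $\|f(0)\|\le\|g(v)\|+3\tau$ and $\|f'(0)-H_p(v)\|\le m\alpha\le\gamma/2$.

For $\|w\|\le1/d$, inequality (1) gives $\|G'(u)\|\le6d$ and $\|G''(u)\|\le6d^2$. Thus $\|f''(w)\|\le6d^2+18d\le8m^2$. Lemma 1 applies with $\beta=2/\gamma$ and radius $\gamma/(32m^2)$. It gives the assertions about $u$, since the chord iteration is real when $f$ is real. Moreover $8\alpha/\gamma<\gamma/(32m^2)$, so $u(\tau)$ lies in the interior of the ball of uniqueness.

For fixed $\xi$, the set of $\tau\in(0,\alpha/3]$ with $x_\xi(\tau)\in\mathbb Cu(\tau)$ is closed by continuity and open by uniqueness. It is therefore empty or the whole interval. For $\tau>0$ we have $G(u)=\lambda u$ with $\lambda\ne0$, because $G$ vanishes only at the origin. The roots on $\mathbb Cu$ are the vectors $cu$ with $c^{d-1}\lambda=1$, and there are $d-1$ of them. ∎

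**Lemma 6.** *Let the data be regular, and let $v$ be a $\gamma$-Newton-stable eigenvector. Exactly $d-1$ starts lead to $v$. If $\xi$ is one of them, $q\ge\gamma^{-2}$, and Algorithm 1 returns $z$, then $\|z/c-v\|\le13q^{-9/2}$ for some $c\ne0$.*

*Proof.* Take any level $b\ge b_0$ with $q\ge\gamma^{-2}$, and apply Lemma 5 with $\alpha=q^{-3}$. It gives $\|u(\tau)-v\|\le12\tau/\gamma$, so its $d-1$ starts lead to $v$. Conversely, a path that leads to $v$ lies on $\mathbb Cu(\tau)$ for small $\tau$, by uniqueness in (14).

Write $x_\xi(q^{-5})=c\,u(q^{-5})$. By (4), $|c|\ge1/16$. Theorem 2(i) then gives $\|z/c-v\|\le12q^{-5}/\gamma+16R\le13q^{-9/2}$. ∎

We can now state the complete method. It does not need to know $\gamma$.

**Algorithm 2.** Randomized continuation MNNM

1. Given a real symmetric tensor $\mathcal A$, draw $(E,\omega,\xi)$ once, and set $b=b_0$.
2. Run Algorithm 1 at level $b$. If it fails, go to step 5.
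3. Let $z_j$ be an entry of largest modulus of its output $z$. Set $v=\nu(\operatorname{Re}(\bar z_jz))$.
4. With $q=2^b$, test whether
$$\|z-(v^Tz)v\|\le q^{-3}\|z\|,\qquad\|g(v)\|\le q^{-3},\qquad\gamma(v)>q^{-1}. \tag{15}$$
If so, *accept* $v$: leave the loop and run MNNM (2) from $x^{(0)}=v$.
5. Set $b\leftarrow2b$ and go to step 2.

The last condition in (15) says that $H_p(v)^2-q^{-2}I$ is positive definite, so steps 3 and 4 cost $O(n^m)$. We call steps 2–4 at level $b$ *stage $b$*. The following theorem is our main result.

**Theorem 3.** *Let $\mathcal A$ be any real symmetric tensor of order $m\ge3$ and dimension $n\ge2$ with $\|\mathcal A\|_F\le1$. Algorithm 2 has the following properties.*

*(i) Almost surely, if a vector is accepted, then MNNM converges from it to a Newton-stable $\mathcal Z$-eigenvector $x_*$. The cubic estimates (3) hold from $k=0$, with $\gamma=\gamma(x_*)$.*

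*(ii) For each Newton-stable $\mathcal Z$-eigenvector $x_*$, the probability that a vector is accepted and MNNM converges to $\pm x_*$ is exactly $1/N$.*

*(iii) If $x_*$ is $\gamma$-Newton-stable and $b$ is a stage with $2^b\ge\gamma^{-2}$, then the event in (ii) occurs, with acceptance no later than stage $b$, with probability at least $(1-2^{1-b})/N$.*

*(iv) The expected cost of all stages up to $b$ is $O(m^2n^{m+4}b^3)$. The first stage allowed in (iii) has $b=O\big((m+n)\log(mn)+\log(1/\gamma)\big)$.*

*Proof.* Let the data be regular. We first show that if $v$ is accepted, then MNNM converges as stated in (i), and that $\xi$ leads to its limit.

By (15), Lemma 5 applies at $v$ with $\gamma=1/q$ and $\alpha=q^{-3}$. The vector $x_*=\nu(u(0))$ is a $\mathcal Z$-eigenvector. Since $u(0)-v\perp v$,
$$\|x_*-v\|\le\|u(0)-v\|\le4q^{-2}.$$
Lemma 2(i) gives $\gamma(x_*)\ge q^{-1}-12m^2q^{-2}\ge1/(2q)$. Since $4q^{-2}\le1/(72m^2q)$, Lemma 2(ii) applies. This proves (i).

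Let $x=x_\xi(q^{-5})$. From Theorem 2(i), (4) and the first inequality in (15),
$$\|x-(v^Tx)v\|\le q^{-3}\|z\|+R\le2q^{-3}\|x\|.$$
Hence $\|x/(v^Tx)-v\|\le4q^{-3}\le1/(32m^2q)$. Uniqueness in (14) gives $x\in\mathbb Cu(q^{-5})$. By the last part of Lemma 5, $\xi$ leads to $x_*$.

Conversely, suppose that $\xi$ leads to a $\gamma$-Newton-stable $\mathcal Z$-eigenvector $x_*$, that $q\ge\gamma^{-2}$, and that the data lie in $\mathcal G_b$. We show that stage $b$, if it is reached, accepts.

By Theorem 2(ii), Algorithm 1 returns some $z$. By Lemma 6, a multiple $y=z/c$ satisfies $\|y-x_*\|\le\epsilon:=13q^{-9/2}$. For the index $j$ of step 3,
$$|x_{*j}|\ge\frac{1-\epsilon}{\sqrt n}-\epsilon\ge\frac1{2\sqrt n},\qquad\|\bar y_jy-x_{*j}x_*\|\le3\epsilon.$$
Also $\bar z_jz=|c|^2\bar y_jy$. Replacing $x_*$ by $-x_*$ if necessary, we may assume that $x_{*j}>0$. Normalization at most doubles the distance to a unit vector, so
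$$\|v-x_*\|\le12\sqrt n\,\epsilon\le q^{-4}.$$
It follows that
$$\|y-(v^Ty)v\|\le\|y-v\|\le2q^{-4},\qquad\|g(v)\|\le2mq^{-4},\qquad\gamma(v)\ge q^{-1/2}-3m^2q^{-4}.$$
These bounds imply (15).

Thus, on $\mathcal G_b$ with $2^b\ge\gamma^{-2}$, every start that leads to $x_*$ is accepted at stage $b$ or earlier. By the first part of the proof, its limit is $\pm x_*$ whichever stage accepts, and no other start has that limit. By Lemma 6, the proportion of such starts is
$$\frac{d-1}{d^n-1}=\frac1N.$$
Since $\xi$ is independent of $(E,\omega)$, Theorem 2(ii) gives (iii). The probability in (ii) is at most $1/N$, because only starts leading to $x_*$ can contribute. Letting $b\to\infty$ in (iii) proves (ii).

Finally, (iv) follows by summing Theorem 2(iii) over the geometric sequence of stages. ∎

The expectation in (iv) is over all random choices. It is not conditioned on convergence to a prescribed eigenvector. A start that leads to no real Newton-stable eigenvector is never accepted, so the algorithm should be cut off at the stage given by (iii).

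## 4 | SHARPNESS AND APPLICATIONS

### 4.1 | Computing all Newton-stable $\mathcal Z$-eigenpairs

The probability $1/N$ is optimal for every $m\ge3$ and $n\ge2$. Kozhasov [4] constructed real symmetric tensors with exactly $N$ classes of eigenvectors, all real. When the number of classes is finite, their multiplicities add up to $N$ [3]. So each of these classes is simple, that is, Newton-stable. For such a tensor, a procedure that produces one limit cannot give every class a probability greater than $1/N$.

Running through all the starts gives the following result.

**Corollary 1.** *Let $\mathcal A$ be as in Theorem 3, let $0<\gamma\le1$, and put $b=\max\{b_0,\lceil2\log_2(1/\gamma)\rceil\}$. With $O(Nm^3n^{m+4}b^3)$ operations and working storage of $O(mn^{m+1}b)$ numbers, one can produce a list of vectors that has the following properties with probability at least $1-2^{1-b}$. MNNM converges cubically from every vector in the list, and every class of $\gamma$-Newton-stable $\mathcal Z$-eigenvectors occurs among the limits.*

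*Proof.* Draw $(E,\omega)$ once and perform stage $b$ for every $\xi\in\Xi$. Stop if the total number of completed passes exceeds $S$, and list the accepted vectors. On $\mathcal G_b$, the conclusions follow from Theorem 2(ii) and the proof of Theorem 3. The cost bound uses $d^n\le mN$. ∎

**Example 1.** Let $\mathcal Ax^3=n^{-1/2}\sum_ix_i^3$, a tensor also discussed in [6]. The normalized indicator vector of each nonempty set of $k$ indices is an eigenvector, and the eigenvalues of $H_p$ there have modulus $1/\sqrt{nk}$. So there are $N=2^n-1$ classes, all $(1/n)$-Newton-stable. Corollary 1 finds them in $2^nn^{O(1)}$ operations. For $m=3$ its worst-case cost is therefore optimal up to a polynomial factor.

### 4.2 | Application to complex eigenpairs and polynomial systems

Theorem 2 and Lemma 6 do not require a real symmetric tensor. This gives two further results. The first needs no stability assumption.

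**Corollary 2.** *Let $\mathcal A$ be any complex tensor with $\|\mathcal A\|_F\le1$, and let $b\ge b_0$. A unit vector $v\in\mathbb C^n$ with $\|\mathcal Av^{m-1}-\mu(v)v\|\le2^{-b}$ can be computed almost surely, at expected cost $O(m^2n^{m+4}b^3)$.*

*Proof.* Repeat Algorithm 1 with fresh data until it returns some $z$. Each attempt succeeds with probability at least $1/2$, so Theorem 2(iii) bounds the expected cost. For $x=x_\xi(q^{-5})$, the vector $\nu(x)$ is an eigenvector of a map within $3q^{-5}$ of $P$. Hence $\|g(\nu(x))\|\le3q^{-5}$. Since $\|\nu(z)-\nu(x)\|\le16R$, we get $\|g(\nu(z))\|\le3q^{-5}+32mR\le1/q$. ∎

**Corollary 3.** *Let $f:\mathbb C^n\to\mathbb C^{n-1}$ be homogeneous of degree $d\ge2$, with a coefficient tensor of Frobenius norm at most one. Let $v$ be a unit zero of $f$ with $|v_n|\,\sigma_{\min}(f'(v))\ge\gamma$, where $0<\gamma\le1$. Let $b\ge b_0$ and $2^b\ge\gamma^{-2}$. With probability at least $d^{1-n}/3$, Algorithm 1 applied to $P=(f,0)$ returns a vector having a multiple within $2^{-4b}$ of $v$. Its expected cost is $O(m^2n^{m+4}b^3)$, where $m=d+1$.*

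*Proof.* The vector $v$ is an eigenvector of $P$ with eigenvalue zero, and $P'(v)v=0$. Every $y$ in the range of $P'(v)$ has $y_n=0$, and therefore $\|U_v^Hy\|\ge|v_n|\,\|y\|$. Hence $\gamma(v)\ge\gamma$. Apply Lemma 6 and Theorem 2, and use $N\le2d^{n-1}$. ∎

Different zeros correspond to disjoint sets of starts. So if $f$ has $d^{n-1}$ projective zeros satisfying this hypothesis, one run finds a zero with probability at least $1/3$. The dependence on the conditioning is polylogarithmic, compared with the quadratic dependence in [15].

## 5 | CONCLUSIONS

We have replaced the assumption of a close initial vector in the cubic convergence theorem of Zhao et al. by a randomized continuation procedure. For every normalized real symmetric tensor of order at least three, each Newton-stable class is reached with probability $1/N$, which is optimal in the worst case. Cut off at the stage needed for $\gamma$-Newton-stable eigenpairs, a run has an expected cost polynomial in the size of the tensor and in $\log(1/\gamma)$.

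The results are in exact arithmetic. We have not analyzed rounding errors or performed numerical experiments, and the constants in (7) were chosen to keep the proofs short. For tensors with few real eigenpairs, most runs accept no vector. Whether the factor $N$ can be reduced for such tensors is not addressed here.

## APPENDIX

*Proof of Lemma 2(i).* For $x\in\Sigma$, put $\Pi=I-xx^T$. The eigenvalues of the symmetric matrix
$$\Pi\big(P'(x)-\mu(x)I\big)\Pi+xx^T$$
are $1$ and those of $H_p(x)$. Its smallest singular value is therefore $\gamma(x)$. The middle factor has norm at most $m$ and Lipschitz constant at most $(m-1)(m-2)+m$, and $xx^T$ is $2$-Lipschitz. The whole matrix thus has Lipschitz constant at most $m^2+2m+4\le3m^2$. ∎

*Proof of Lemma 2(ii).* The matrix $M_*=M(x_*)$ fixes $x_*$ and acts as $H_p(x_*)$ on $x_*^\perp$, so $\|M_*^{-1}\|\le1/\gamma$. Estimating its terms separately shows that $M$ has Lipschitz constant at most $2m^2+8\le3m^2$ on the unit ball.

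The polynomial map
$$x\mapsto P(x)-\mu(x)x+\big(\mu(x_*)+\tfrac12\big)(x^Tx-1)x$$
agrees with $g$ on $\Sigma$ and has derivative $M_*$ at $x_*$. On the unit ball its second derivative has norm at most $2m^2-2m+11\le3m^2$. Hence
$$\|g(y)-M_*(y-x_*)\|\le\tfrac32m^2\|y-x_*\|^2\qquad(y\in\Sigma).$$

Let $x,y\in\Sigma$ with $\|y-x_*\|\le r:=\|x-x_*\|\le\gamma/(36m^2)$. Then $\|M(x)^{-1}\|\le2/\gamma$, and
$$\|y-M(x)^{-1}g(y)-x_*\|\le\frac2\gamma\Big(3m^2r+\frac32m^2r\Big)\|y-x_*\|.$$
After normalization the error is at most $Cr\|y-x_*\|$, where $C=18m^2/\gamma$ and $Cr\le1/2$.

Apply this with $x=x^{(k)}$, first for $y=x^{(k)}$ and then for $y=y^{(k)}$. We obtain
$$C\|x^{(k+1)}-x_*\|\le\big(C\|x^{(k)}-x_*\|\big)^3,$$
and (3) follows by induction. ∎

*Proof of Lemma 3.* The map
$$G_\omega(x)-x^{[d]}=(\omega-1)\big(x^{[d]}-P(x)\big)+\omega Ex^{[d]}$$
has norm at most $3\sigma$. Since $\|x^{[d]}\|\ge n^{-d/2}\|x\|^d$ and $3\sigma<n^{-d/2}$, the map $G_\omega$ vanishes only at the origin. So $F(\cdot,\omega)$ has no zeros at infinity. By Bézout's theorem it has $d^n$ zeros, counted with multiplicity.

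Let $\xi\in\Xi\cup\{0\}$, so that $\|\xi\|\le\sqrt n$. The Jacobian of $x^{[d]}-x$ at $\xi$ is diagonal, with entries $-1$ or $d-1$. By (1), it differs from $J(\xi,\omega)$ by at most $3\sigma d\,n^{(d-1)/2}\le1/2$. Hence $\|J(\xi,\omega)^{-1}\|\le2$. Also $\|F(\xi,\omega)\|\le3\sigma n^{d/2}$.

On the ball $\|x\|\le2\sqrt n$ we have $\|\partial_x^2F\|\le L_0:=2d^2(2\sqrt n)^{d-2}$. Put $R_0=1/(4L_0)\le1/(8d^2)$. The choice of $\sigma$ gives $12\sigma n^{d/2}\le R_0$. So Lemma 1 yields a simple zero within $R_0$ of $\xi$, together with the stated convergence of the chord iteration.

Distinct elements of $\Xi\cup\{0\}$ are at distance at least $1/d>2R_0$. These $d^n$ zeros are therefore distinct, and they exhaust all zeros. The one belonging to $\xi=0$ is the origin. ∎
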